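# Generalization of Variational Bayesian Federated Learning via Rounding: Personalization and Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pFedBayes, each client fits a Gaussian distribution over the weights of a neural network, while a server fits their common prior. Zhang et al. bounded the average Hellinger error of this method using results on testing and on Gaussian perturbations of deep networks. We give a short, self-contained proof of their theorem by rounding the variational means and standard deviations to a finite grid. On the grid, Jensen's inequality controls the error, and the logarithm of the grid size bounds the KL penalty. The proof removes the largest estimation term from the bound and accounts for the dependence of the learned prior on the data. It also gives the cluster-level bound for cFedBayes.

## 1 Introduction

Personalized federated learning fits one model per client while letting the clients share information. In the pFedBayes method of Zhang et al. [1], [2], they share a Gaussian prior, which is optimized together with their variational distributions. The main theoretical result, [1, Theorem 1], bounds the average squared Hellinger error by two estimation terms and an approximation term.

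The proof in [1] has four ingredients:

- the Donsker–Varadhan formula;
- a bound on an exponential integral under the prior, taken from the testing argument of [3];
- the computation of the KL barycenter of the clients' distributions;
- an estimate, taken from the supplement of [4], for Gaussian perturbations with a specially tuned variance.

The second ingredient needs further justification. The prior in [3] is fixed in advance, whereas that of pFedBayes is fitted to the same data.

None of the four is needed. The KL penalty is nonnegative at the solution and small at a competitor that is easy to write down. The solution therefore nearly minimizes the empirical loss over a box of means and standard deviations, and we can replace this box by a finite grid.

### 1.1 Main Contributions

We first prove [1, Theorem 1] using one induction over the layers and the inequalities of Jensen, Cauchy–Schwarz and Markov. No result from the statistical literature is invoked. The learned prior enters only through the inequality $\mathrm{KL}\ge0$, so its dependence on the data causes no difficulty.

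The conclusion is also stronger. It holds in expectation, uniformly in the number of clients, and without the term $C\varepsilon_n^2$ of [1]. The variance condition in Assumption 3 of [1] is not used.

Finally, we deduce the clustered bound, [1, Theorem 3], in a few lines. The sparse variant, which is stated in [1] without proof, is not treated here.

### 1.2 Related Works

*Bayesian federated learning.* The theorem first appeared in [2]. Bounds of the same form, including the term $\varepsilon_n^2$, were later given for related methods by Kim and Hospedales [5], Liu et al. [6] and Chen et al. [7]. We know of no earlier proof of the pFedBayes bound by a route other than that of [1], [2].

*Variational posteriors.* T. Zhang [8] and Alquier and Ridgway [9] obtained risk bounds without tests, for a fixed prior and a tempered likelihood. The latter corresponds to $\zeta>1$ below. F. Zhang and Gao [10] treated learned priors under prior mass and testing conditions. Sheth and Khardon [14] analyzed variational inference as regularized loss minimization, which is also our point of view.

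*Penalized likelihood.* Our tools are classical. Lemma 2 is the Hellinger affinity argument of Barron and Cover [11] and Li [12], applied to a log-likelihood averaged over the weights. Barron et al. [13] extended that argument to continuous parameters by covering. Layer-by-layer perturbation estimates appear in Schmidt-Hieber [15] and, for Gaussian weights, in Chérief-Abdellatif [16]. Lipschitz dependence on Gaussian means and standard deviations is used in [17]. Our contribution is to combine these ideas on one grid, which controls both the estimation error and the penalty.

## 2 Problem Formulation

There are $N$ clients. Client $i$ observes $n$ i.i.d. pairs $D^i_j=(x^i_j,y^i_j)\in\mathbb R^{r_0}\times\mathbb R^{r_{L+1}}$ with
$$
y^i_j=f^i(x^i_j)+e^i_j,\qquad e^i_j\sim\mathcal N(0,\sigma_\varepsilon^2I)\ \text{ independent of }x^i_j .
$$
Write $P^i$ for the law of a pair and $p^i$ for the conditional density of $y$ given $x$. The symbol $|\cdot|$ denotes the Euclidean norm, or the Frobenius norm for matrices.

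A network with $L\ge1$ hidden layers and activation $\phi$ is defined by
$$
z_0=x,\qquad z_l=\phi(W_lz_{l-1}+b_l)\in\mathbb R^{r_l}\quad(1\le l\le L),\qquad f_\theta(x)=z_{L+1}=W_{L+1}z_L+b_{L+1}.
$$
The vector $\theta\in\mathbb R^T$ lists all weights and biases. Replacing $f^i$ by $f_\theta$ defines $P^i_\theta$ and $p^i_\theta$.

As in [1], the network parameters are bounded by a constant $B$ and their variances by $B^2$. A Gaussian has unbounded support, so we understand the first bound as a bound on the means. Thus we put
$$
V=[-B,B]^T\times[0,B]^T,
$$
and for $v=(\mu,s)\in V$ we let $q_v$ be the law of
$$
\theta_v=(\mu_m+s_mg_m)_{m\le T},\qquad g\sim\mathcal N(0,I_T).
$$
Up to a term that does not depend on $v$, the reconstruction error of client $i$ is
$$
\ell_i(v)=\sum_{j=1}^n\mathbb E_g\log\frac{p^i(D^i_j)}{p^i_{\theta_v}(D^i_j)}
=\frac1{2\sigma_\varepsilon^2}\sum_{j=1}^n\Big(\mathbb E_g|y^i_j-f_{\theta_v}(x^i_j)|^2-|e^i_j|^2\Big). \tag{1}
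$$
The server and client problems of pFedBayes together form the minimization
$$
\min_{w}\ \min_{v_1,\dots,v_N\in V}\ \frac1N\sum_{i=1}^N\big[\ell_i(v_i)+\zeta\,\mathrm{KL}(q_{v_i}\|w)\big], \tag{2}
$$
where $\zeta\ge1$ is a constant and $w$ ranges over product Gaussians. Of the server's family we use only that it contains $w_0=\mathcal N(0,B^2I_T)$. It makes no difference whether zero variances are admitted in (2).

Let $(w^\star,\hat v_1,\dots,\hat v_N)$ be a measurable solution, and write $\hat q^i=q_{\hat v_i}$. Remark 1 covers the case where the minimum is not attained.

## 3 Personalized Bayesian Federated Learning with Gaussian Distribution

### 3.1 Theoretical Analysis

This subsection proves the generalization bound from three elementary lemmas, whose proofs are in Appendix A.

**Assumption 1.** The hidden layers have a common width $M\ge2$.

**Assumption 2.** The activation satisfies $|\phi(a)-\phi(a')|\le|a-a'|$.

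These are the assumptions of [1], where $M$ is moreover taken to be large. The law of the inputs is left implicit in [1], whose proof relies on [4], where the inputs are uniform on $[-1,1]^{r_0}$. We allow any input laws with $\mathbb E\|x^i_j\|_\infty^2\le\kappa$ for a constant $\kappa$.

The constants $C_0,C_1,C_\star$ below depend only on $B$, $\sigma_\varepsilon$, $\kappa$, $\|\phi(0)\|_\infty$ and the output dimension $r_{L+1}$. In particular, $N$, $L$, $M$ and $r_0$ may grow with $n$.

The squared Hellinger distance and the generalization error of $q_v$ are
$$
d^2(P^i_\theta,P^i)=\mathbb E_x\Big[1-\exp\Big(-\frac{|f_\theta(x)-f^i(x)|^2}{8\sigma_\varepsilon^2}\Big)\Big],
\qquad R_i(v)=\int d^2(P^i_\theta,P^i)\,q_v(d\theta).
$$
Following [1], fix $\delta>1$ and set
$$
\chi_n=\frac{(L+1)T}{n}\log M+\frac Tn\log\Big(r_0\sqrt{\frac nT}\Big),\qquad
\varepsilon_n^2=\chi_n\log^{2\delta}n,\qquad
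\xi^i_n=\inf_{\|\theta\|_\infty\le B}\|f_\theta-f^i\|_\infty^2 .
$$
We may suppose that $\xi^i_n<\infty$. By compactness and lower semicontinuity, the infimum is attained at some $\theta^\star_i$.

We now define the grid. Put
$$
c=4B+4+\|\phi(0)\|_\infty,\qquad
\Gamma=c^{L+1}M^L\sqrt{r_0r_{L+1}},\qquad
J=\lceil nB\Gamma^2\rceil,\qquad h=B/J,
$$
so that $nh\Gamma^2\le1$. Let
$$
G=\big((-B,B]^T\times(0,B]^T\big)\cap h\mathbb Z^{2T},\qquad
\Lambda=\log\#G=T\log(2J^2).
$$
Every $v\in V$ has a *rounding* $\bar v\in G$ with $\|v-\bar v\|_\infty\le h$. Standard deviations on the grid are at least $B/J$, so every $v\in G$ satisfies
$$
\mathrm{KL}(q_v\|w_0)=\sum_{m=1}^T\Big[\log\frac B{s_m}+\frac{s_m^2+\mu_m^2}{2B^2}-\frac12\Big]
\le T\Big(\log J+\frac12\Big)\le\Lambda. \tag{3}
$$

The three lemmas say that rounding costs little, that the loss controls the error on the grid, and that the grid is not too large.

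**Lemma 1.** *Under Assumptions 1 and 2, let $\Delta_i$ be the supremum of*
$$
n|R_i(v)-R_i(v')|+|\ell_i(v)-\ell_i(v')|
$$
*over all $v,v'\in V$ with $\|v-v'\|_\infty\le h$. Then $\mathbb E\Delta_i\le C_0(1+\xi^i_n)$.*

**Lemma 2.** *The variable $Z_i=\max_{v\in G}\{nR_i(v)-\tfrac12\ell_i(v)\}$ satisfies $\mathbb EZ_i\le\Lambda$.*

**Lemma 3.** *Under Assumption 1, if $n\ge4r_{L+1}^2$, then $1\le\Lambda\le C_1n\chi_n$.*

Together they give the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $n\ge4r_{L+1}^2$. Then*
$$
\mathbb E\,\frac1N\sum_{i=1}^N\int d^2(P^i_\theta,P^i)\,\hat q^i(d\theta)
\le C_\star\Big(\zeta\chi_n+\frac1N\sum_{i=1}^N\xi^i_n\Big). \tag{4}
$$
*Moreover, for all $C\ge0$ and $C',C''>0$, the inequality*
$$
\frac1N\sum_{i=1}^N\int d^2(P^i_\theta,P^i)\,\hat q^i(d\theta)
\le C\varepsilon_n^2+C'\chi_n+\frac{C''}{N\zeta}\sum_{i=1}^N\xi^i_n \tag{5}
$$
*holds with probability at least $1-C_\star\zeta/\min(C',C'')$. In particular, this probability tends to one for arbitrary diverging sequences $C',C''$.*

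The last assertion is [1, Theorem 1].

*Proof.* Rounding $v$ to the grid gives
$$
nR_i(v)\le\tfrac12\ell_i(v)+Z_i+\Delta_i\qquad\text{for all }v\in V. \tag{6}
$$
Let $u_i=(\theta^\star_i,0)\in V$. We compare the solution of (2) with the competitor $(w_0,\bar u_1,\dots,\bar u_N)$. The penalty is nonnegative at the solution, and (3) bounds it at the competitor. Hence
$$
\sum_i\ell_i(\hat v_i)\le\sum_i\big[\ell_i(\bar u_i)+\zeta\Lambda\big]
\le\sum_i\big[\ell_i(u_i)+\Delta_i+\zeta\Lambda\big]. \tag{7}
$$
Summing (6) at $v=\hat v_i$ and inserting (7), we get
$$
n\sum_iR_i(\hat v_i)\le\sum_iU_i,\qquad
U_i:=Z_i+\tfrac32\Delta_i+\tfrac12\ell_i(u_i)+\tfrac12\zeta\Lambda. \tag{8}
$$
The noise is centered, so (1) gives
$$
\mathbb E\ell_i(u_i)=\frac{n}{2\sigma_\varepsilon^2}\,\mathbb E_x|f_{\theta^\star_i}(x)-f^i(x)|^2\le\frac{n\xi^i_n}{2\sigma_\varepsilon^2}.
$$
Lemmas 1–3 now yield
$$
\mathbb EU_i\le\Big(1+\frac\zeta2\Big)\Lambda+\frac32C_0(1+\xi^i_n)+\frac{n\xi^i_n}{4\sigma_\varepsilon^2}
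\le C_\star n(\zeta\chi_n+\xi^i_n). \tag{9}
$$
This proves (4). The right side of (5) is at least $\min(C',C'')/(C_\star\zeta)$ times the right side of (4), so Markov's inequality proves (5). ∎

**Remark 1.** Optimality was used only in (7). If the objective in (2) is within $\eta$ of its infimum, then (4) and (5) hold with $\eta/(2n)$ added to their right sides.

**Remark 2.** Suppose that $L$ is bounded and $\max_i\xi^i_n=O(T^{-2\beta/d})$, the approximation rate used in [1] for $\beta$-Hölder functions in intrinsic dimension $d$. For $T\asymp n^{d/(2\beta+d)}$, the bound (4) is $O(n^{-2\beta/(2\beta+d)}\log n)$. The logarithmic factor in [1] is $\log^{2\delta'}n$ with $\delta'>1$.

### 3.2 The Constants $B$ and $\zeta$

Two examples explain why we keep the bound $B$ and treat $\zeta$ as fixed, as [1] does. They are not used in any proof. In both, the architecture is fixed, $N=r_0=r_{L+1}=1$, and $x$ is uniform on $[-1,1]$.

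*The means must be restricted.* Take $L=1$, $\phi=\sin$ and $f^1=0$, so that $\xi^1_n=0$. Put $a=1+\max_j|y^1_j|$. Almost surely the inputs are linearly independent over $\mathbb Q$. By Kronecker's density theorem, the networks $a\sin(\omega x)$ then fit the data arbitrarily well, with $\omega$ arbitrarily large.

If the means were unrestricted, a narrow Gaussian $q$ around such a network, together with $w=q$, would come arbitrarily close to the infimum in (2). As $\omega\to\infty$, the probability that $|\sin\omega x|\ge1/2$ tends to $2/3$. The error of $q$ would therefore be at least $\frac12(1-e^{-1/(32\sigma_\varepsilon^2)})$, whatever the value of $n$. This also shows that a learned prior cannot be treated as a fixed one.

*The factor $1/\zeta$ in (5) is not uniform in $\zeta$.* Take $f^1\equiv3\Gamma$. By Lemma A.1 below and Markov's inequality, $|f_{\theta_v}(x)|\le2\Gamma$ with probability at least $3/4$. Hence $R_1(v)\ge\frac34(1-e^{-1/(8\sigma_\varepsilon^2)})$ for all $v\in V$. With $C$ fixed, $\zeta=n$ and $C'=C''=\log n$, the right side of (5) would tend to zero.

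## 4 Clustered Federated Learning via Bayesian Inference

In cFedBayes [1], the server holds $K$ priors and each client selects one of them. The method minimizes
$$
\frac1N\sum_{i=1}^N\big[\ell_i(v_i)+\zeta\,\mathrm{KL}(q_{v_i}\|w^{k_i})\big] \tag{10}
$$
over the priors $w^1,\dots,w^K$, the parameters $v_i\in V$ and the labels $k_i\in\{1,\dots,K\}$. Given a solution, write $\hat q^i=q_{\hat v_i}$ and $\mathbb S_k=\{i:\hat k_i=k\}$. The clusters $\mathbb S_k$ depend on the data.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $C',C''>0$. With probability at least $1-NC_\star\zeta/\min(C',C'')$, every nonempty cluster satisfies*
$$
\frac1{|\mathbb S_k|}\sum_{i\in\mathbb S_k}\int d^2(P^i_\theta,P^i)\,\hat q^i(d\theta)
\le C'\chi_n+\frac{C''}{|\mathbb S_k|\zeta}\sum_{i\in\mathbb S_k}\xi^i_n .
$$

For a fixed number of clients and diverging $C',C''$, this gives [1, Theorem 3].

*Proof.* Keep the labels, replace the $k$-th prior by $w_0$, and replace $\hat v_i$ by $\bar u_i$ for $i\in\mathbb S_k$. Only the terms of (10) indexed by $\mathbb S_k$ change. Hence (7) and (8) hold with the sums restricted to $\mathbb S_k$.

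Taking $v=u_i$ in (6) shows that $U_i\ge0$. By (9), Markov's inequality and a union bound, with the stated probability we have $U_i\le n(C'\chi_n+C''\xi^i_n/\zeta)$ for all $i$. Summing over $\mathbb S_k$ finishes the proof. ∎

## 5 Conclusions

The generalization bounds for pFedBayes and cFedBayes follow from rounding the variational parameters to one finite grid. The proof applies equally to clients that minimize their own losses without communicating. Bounds of this form therefore limit the cost of sharing a prior, but do not show a gain from it. Proving such a gain would require an assumption that relates the functions $f^i$ to one another.

## Appendix A: Proof of Lemmas

### A.1 Proof of Lemma 1

We start with an estimate for the network. Write $\|X\|=(\mathbb E_g|X|^2)^{1/2}$ and $\rho(x)=\max(1,\|x\|_\infty)$. The vectors $\theta_v$ and $\theta_{v'}$ are built from the same $g$.

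**Lemma A.1.** *For all $v,v'\in V$ and all $x$,*
$$
\|f_{\theta_v}(x)\|\le\Gamma\rho(x),\qquad
\|f_{\theta_v}(x)-f_{\theta_{v'}}(x)\|\le\Gamma\rho(x)\,\|v-v'\|_\infty .
$$

*Proof.* Let $t=\|v-v'\|_\infty$ and $a_l=\sqrt{r_{l-1}r_l}$, and mark by a prime the quantities that belong to $v'$. Each coordinate of $\theta_v$ has second moment at most $2B^2$, and each coordinate of $\theta_v-\theta_{v'}$ has second moment at most $2t^2$. Thus
$$
\|W_l\|,\ \|b_l\|\le2Ba_l,\qquad \|W_l-W_l'\|,\ \|b_l-b_l'\|\le2ta_l .
$$
Set $\gamma_0=\rho(x)$ and $\gamma_l=ca_l\gamma_{l-1}$, so that $\gamma_l\ge1$ and $\gamma_{L+1}=\Gamma\rho(x)$. We show by induction that $\|z_l\|,\|z_l'\|\le\gamma_l$ and $\|z_l-z_l'\|\le t\gamma_l$.

The case $l=0$ is clear. For $l\ge1$, the pair $(W_l,W'_l)$ is independent of $(z_{l-1},z'_{l-1})$. Together with Assumption 2, this gives
$$
\begin{aligned}
\|z_l\|&\le a_l\|\phi(0)\|_\infty+\|W_l\|\,\|z_{l-1}\|+\|b_l\|\\
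&\le a_l\big(\|\phi(0)\|_\infty+2B\gamma_{l-1}+2B\big)\le\gamma_l,\\[2pt]
\|z_l-z_l'\|&\le\|W_l\|\,\|z_{l-1}-z_{l-1}'\|+\|W_l-W_l'\|\,\|z_{l-1}'\|+\|b_l-b_l'\|\\
&\le ta_l\big(2B\gamma_{l-1}+2\gamma_{l-1}+2\big)\le t\gamma_l .
\end{aligned}
$$
The bound on $\|z'_l\|$ is the same. These estimates also hold for $l=L+1$, where the activation is the identity. ∎

Now let $\|v-v'\|_\infty\le h$, and recall that $nh\Gamma^2\le1$. The map $u\mapsto1-\exp(-|u|^2/(8\sigma_\varepsilon^2))$ is $1/\sigma_\varepsilon$-Lipschitz, so Lemma A.1 gives
$$
n|R_i(v)-R_i(v')|\le\frac{nh\Gamma}{\sigma_\varepsilon}\,\mathbb E\rho(x)\le\frac{\sqrt{1+\kappa}}{\sigma_\varepsilon}. \tag{A.1}
$$
For the loss, drop the superscript $i$ on the data and put $\rho_j=\rho(x_j)$. Lemma A.1 at $(\theta^\star_i,0)$ gives $|y_j|\le\Gamma\rho_j+\sqrt{\xi^i_n}+|e_j|$. In (1), use the identity $|y-a|^2-|y-a'|^2=\langle a-a',\,a+a'-2y\rangle$ and the Cauchy–Schwarz inequality to get
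$$
|\ell_i(v)-\ell_i(v')|
\le\frac1{\sigma_\varepsilon^2}\sum_{j=1}^nh\Gamma\rho_j\big(\Gamma\rho_j+|y_j|\big)
\le\frac1{n\sigma_\varepsilon^2}\sum_{j=1}^n\rho_j\Big(2\rho_j+\sqrt{\xi^i_n}+|e_j|\Big). \tag{A.2}
$$
The right side does not depend on $v$ or $v'$. Each of its summands is at most $3\rho_j^2+\xi^i_n+|e_j|^2$, and so has mean at most $3(1+\kappa)+\xi^i_n+r_{L+1}\sigma_\varepsilon^2$. Adding (A.1) and (A.2) proves the lemma. ∎

### A.2 Proof of Lemma 2

Fix $v\in G$. By (1), $\ell_i(v)$ is a sum of $n$ independent copies of $\lambda=\mathbb E_g\log\big(p^i(D)/p^i_{\theta_v}(D)\big)$, where $D\sim P^i$ is a single observation. Completing the square in the Gaussian integral gives
$$
\mathbb E_D\sqrt{p^i_\theta(D)/p^i(D)}=1-d^2(P^i_\theta,P^i).
$$
By Jensen's inequality in $g$,
$$
\mathbb E_De^{-\lambda/2}\le\mathbb E_g\mathbb E_D\sqrt{p^i_{\theta_v}(D)/p^i(D)}=1-R_i(v)\le e^{-R_i(v)}.
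$$
Multiplying over the $n$ observations gives $\mathbb E\exp\{nR_i(v)-\frac12\ell_i(v)\}\le1$. Summing over $v\in G$ gives $\mathbb Ee^{Z_i}\le\#G$, and therefore $\mathbb EZ_i\le\log\mathbb Ee^{Z_i}\le\Lambda$. ∎

### A.3 Proof of Lemma 3

Since $T\ge2$, we have $\Lambda\ge2\log2\ge1$. Write $r=r_{L+1}$ and $H=nr_0M^{L+1}$. From $J\le n\Gamma^3$ and $c\le M^{\log_2c}$, we see that $\Lambda$ is at most a constant times $T\log H$.

On the other hand, $L+1\le2M^{L-1}$, so
$$
T=\sum_{l=1}^{L+1}(r_{l-1}+1)r_l\le2(L+1)\,r\,r_0M^2\le4r\,r_0M^{L+1}.
$$
Since $H\ge4n\ge16r^2$, it follows that
$$
n\chi_n=\frac T2\log\frac{nr_0^2M^{2L+2}}T\ge\frac T2\log\frac H{4r}\ge\frac T4\log H .
$$
This proves the lemma. ∎

## References

[1] X. Zhang, W. Li, Y. Shao, Y. Liu, K. Zhou, and Y. Li, "Federated learning via variational Bayesian inference: Personalization, sparsity and clustering," arXiv:2303.04345, 2023.

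[2] X. Zhang, Y. Li, W. Li, K. Guo, and Y. Shao, "Personalized federated learning via variational Bayesian inference," in *International Conference on Machine Learning*, 2022, pp. 26293–26310.

[3] D. Pati, A. Bhattacharya, and Y. Yang, "On statistical optimality of variational Bayes," in *International Conference on Artificial Intelligence and Statistics*, 2018, pp. 1579–1588.

[4] J. Bai, Q. Song, and G. Cheng, "Efficient variational inference for sparse deep learning with theoretical guarantee," in *Advances in Neural Information Processing Systems*, vol. 33, 2020.

[5] M. Kim and T. Hospedales, "FedHB: Hierarchical Bayesian federated learning," *Journal of Machine Learning Research*, vol. 26, 2025.

[6] S. Liu, S. Lv, D. Zeng, Z. Xu, H. Wang, and Y. Yu, "Personalized federated learning via amortized Bayesian meta-learning," arXiv:2307.02222, 2023.

[7] H. Chen, H. Liu, L. Cao, and T. Zhang, "Bayesian personalized federated learning with shared and personalized uncertainty representations," arXiv:2309.15499, 2023.

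[8] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *The Annals of Statistics*, vol. 34, 2006.

[9] P. Alquier and J. Ridgway, "Concentration of tempered posteriors and of their variational approximations," *The Annals of Statistics*, vol. 48, 2020.

[10] F. Zhang and C. Gao, "Convergence rates of empirical Bayes posterior distributions: A variational perspective," arXiv:2009.03969, 2020.

[11] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Transactions on Information Theory*, vol. 37, 1991.

[12] J. Q. Li, "Estimation of mixture models," Ph.D. dissertation, Yale University, 1999.

[13] A. R. Barron, C. Huang, J. Q. Li, and X. Luo, "The MDL principle, penalized likelihoods, and statistical risk," in *Festschrift in Honor of Jorma Rissanen*, 2008.

[14] R. Sheth and R. Khardon, "Excess risk bounds for the Bayes risk using variational inference in latent Gaussian models," in *Advances in Neural Information Processing Systems*, vol. 30, 2017, pp. 5151–5161.

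[15] J. Schmidt-Hieber, "Nonparametric regression using deep neural networks with ReLU activation function," *The Annals of Statistics*, vol. 48, no. 4, pp. 1875–1897, 2020.

[16] B.-E. Chérief-Abdellatif, "Convergence rates of variational inference in sparse deep learning," in *International Conference on Machine Learning*, 2020, pp. 1831–1842.

[17] B.-E. Chérief-Abdellatif, P. Alquier, and M. E. Khan, "A generalization bound for online variational inference," arXiv:1904.03920, 2019.
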